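# Filled functions that confine every descent path

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual axioms for a filled function do not ensure that a descent started near the current minimizer ever reaches a lower basin. For a continuous objective of $n\ge2$ variables we construct a one-parameter auxiliary function with a stronger property. If the current minimizer is not global and the parameter exceeds an explicit threshold, then every descent path that starts near it stays in a fixed ball, and so does every descent sequence with short enough steps. For locally Lipschitz objectives, every stationary point other than the current minimizer has a lower objective value. For continuously differentiable objectives, one run of a step-limited Armijo method therefore finds a lower basin. We also show that no local construction that is continuously differentiable away from the current minimizer achieves confinement without a parameter. Among such constructions, our bounds on the step size and on the length of steepest descent curves have optimal order in each fixed dimension.

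**Key words:** Global optimization, Filled function, Descent path, Basin, Non-smooth optimization

## 1. Introduction

Filled function methods look for a global minimizer of a function $F$ on $\mathbb R^n$ by local searches alone. At a local minimizer $x_k^*$ one forms an auxiliary function $P$ that has a maximum at $x_k^*$ and no other stationary point where $F(x)\ge F(x_k^*)$. A descent on $P$ is started near $x_k^*$. If it finds a point with $F(x)<F(x_k^*)$, the minimization of $F$ is resumed from there.

The method is due to Ge (1990), and one-parameter versions to Ge and Qin (1987). Xu, Huang, Pardalos and Xu (2001) proved the filled function properties for general classes of functions of $F(x)$ and $\|x-x_k^*\|$, for smooth and for composite non-smooth objectives. Their conditions involve a gradient bound and the radius of the current basin, and their definition asks only for a minimizer along a ray in a lower basin. Later work asks for a true local minimizer of $P$ in the lower region (Zhang et al., 2004; Yang and Shang, 2006). Functions have also been proposed for more general non-smooth problems (Zhang et al., 2009), without parameters (Liu et al., 2017; Wang et al., 2025), and for several objectives (Adhikary and Ansary, 2026).

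These properties say where a descent can stop. They do not say that it stops, and it may pass all lower basins and run off to infinity. Example 2.4 shows that this happens to the functions of Xu et al. (2001) for most starting directions, whatever the parameters. Globally convexized filled functions (Ge and Qin, 1990; Lucidi and Piccialli, 2002) keep the descent bounded, but allow it to end at a prefixed point that is no better than $x_k^*$. One therefore tries many starting points, and random restarts give convergence with probability one (Zhu, 2004). To our knowledge, no filled function in the literature guarantees the success of a single descent when $n\ge 2$.

We construct one that does. Suppose that $F\le F(x_k^*)-\delta$ on some ball of radius $\varepsilon D$ whose center is at distance $D$ from $x_k^*$. Once the parameter $A$ exceeds an explicit threshold determined by $n$, $\varepsilon$ and $\delta$, our function satisfies

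$$\max_{\|x-x_k^*\|=r_1}P(x,A)<\min_{\|x-x_k^*\|=r_2}P(x,A)$$

for some radii $D/2<r_1<r_2<2D$ (Theorem 3.4). No descent path from near $x_k^*$ can then cross the outer sphere. If $F$ is locally Lipschitz, the only stationary points available to such a path have lower objective values. The formula for $P$ does not involve the position of the ball, and one evaluation of $P$ takes one evaluation of $F$.

Two ingredients have earlier sources. Trigonometric curves with geometrically growing frequencies are standard $\alpha$-dense curves of the Alienor method (see Ziadi and Cherruault, 2000). Functions whose gradient flow follows a long prescribed valley appear in lower bounds for local optimization (Vavasis, 1993; Bubeck and Mikulincer, 2020). What we add is a valley that constrains all descent paths and is closed off by any sufficiently wide and deep lower ball.

Section 2 fixes the terminology. Section 3 contains the construction and the main theorem. Sections 4 and 5 treat descent methods for smooth and for non-smooth objectives, respectively. Section 6 shows that the parameter is necessary and that our bounds have the right order.

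## 2. Definitions and assumptions

Throughout, $n\ge2$, $F:\mathbb R^n\to\mathbb R$ is continuous, and $x_k^*$ is a local minimizer of $F$. We do not assume that $F$ is coercive or that its minimizers are isolated. We translate the coordinates so that $x_k^*=0$, and put

$$\Omega_k=\{x\mid F(x)<F(x_k^*)\}.$$

A point of this open set lies in no basin as high as that of $x_k^*$. The closed Euclidean ball with center $z$ and radius $r$ is $B(z,r)$. For a locally Lipschitz function, a point is *stationary* if the generalized gradient of Clarke (1983) contains zero.

We use the definition of a filled function that is now customary (Yang and Shang, 2006).

DEFINITION 2.1. *$P$ is a filled function of $F$ at $x_k^*$ if*

(i) *$x_k^*$ is a strict local maximizer of $P$;*

(ii) *$P$ has no stationary point outside $\Omega_k\cup\{x_k^*\}$;*

(iii) *when $\Omega_k\ne\emptyset$, $P$ has a local minimizer in $\Omega_k$.*

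DEFINITION 2.2. *A descent path of $P$ is a continuous curve along which $P$ is non-increasing. For $0<\eta<1$, an $\eta$-descent sequence is a finite or infinite sequence with $x_0\ne0$ and*

$$P(x_{i+1})\le P(x_i),\qquad \|x_{i+1}-x_i\|\le\eta\|x_i\|.$$

*A filled function is confining if all descent paths that start in some neighborhood of $x_k^*$ lie in one bounded set.*

DEFINITION 2.3. *Let $0<\varepsilon<1$ and $\delta>0$. An $(\varepsilon,\delta)$-ball is a ball $B(z,\varepsilon\|z\|)$ on which $F\le F(x_k^*)-\delta$.*

By continuity, such a ball exists for some $\varepsilon$ and $\delta$ exactly when $x_k^*$ is not a global minimizer.

EXAMPLE 2.4. Let $1\le\|z\|\le2$ and $0<\varepsilon\le1/10$. Denote by $\mathcal F(z,\varepsilon)$ the class of $C^\infty$ functions that equal $\|x\|^2$ outside a compact subset of the interior of $B(z,3\varepsilon)$ and are at most $-1$ on $B(z,2\varepsilon)$. Each is coercive, has the local minimizer $x_k^*=0$, and has an $(\varepsilon,1)$-ball centered at $z$. The class contains functions with only nondegenerate critical points.

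For such an $F$, each of the functions $P$, $Q$ and $U$ of Xu et al. (2001) is a decreasing function of $\|x\|$ alone outside $B(z,3\varepsilon)$. Every ray from the origin that misses this ball is therefore an unbounded steepest descent curve that avoids $\Omega_k$. These rays account for all but a fraction $O(\varepsilon^{n-1})$ of the directions.

The same rays are descent paths of any filled function that decreases along $x-x_k^*$ outside $\Omega_k$. Hence this familiar radial descent property has to be given up.

## 3. Confining filled functions with one parameter

Let $w$ and $\phi$ be functions with the following properties:

(i) $w$ is continuously differentiable on $[0,\infty)$, $w(0)=w'(0)=0$, and $w'(t)>0$ for $t>0$;

(ii) $\phi$ is continuously differentiable on $\mathbb R$, vanishes on $(-\infty,0]$, and is strictly increasing on $[0,\infty)$.

For $t>0$, either function may be taken as $t^2$ or $\exp(-1/t)$.

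We fix two further objects, depending only on $n$. The first is a non-decreasing $C^\infty$ function $\chi$ with $\chi(t)=-1$ for $t\le-1$ and $\chi(t)=1$ for $t\ge1$. For the second, let $(a_l)_{l\in\mathbb Z}$ list the $2n$ signed coordinate vectors with period $2n$. Choose signed permutation matrices $U_j$ of determinant one, with period $4n$ in $j$, such that the last column of $U_j$ is $(-1)^{j+1}a_{\lfloor j/2\rfloor}$. Since $SO(n)$ is connected, there is a periodic $C^\infty$ map $U:\mathbb R\to SO(n)$ with $U(t)=U_j$ for $|t-j\pi|\le\pi/3$.

Let $A\ge16$ be the parameter, and put

$$h=\frac1{200\sqrt n\,A},\qquad \eta=\frac h2,\qquad b(s)=\chi(2\cos As),$$

$$y(s)=\bigl(\sin 6As,\ \sin 6A^2s,\ \dots,\ \sin 6A^{n-1}s,\ \tfrac12\bigr)^T,\qquad q(s)=U(As)\frac{y(s)}{\|y(s)\|}.$$

For $x\ne0$ write $s=\ln\|x\|$ and $u=x/\|x\|$. Define

$$\mu(s,u)=\chi\!\left(\frac{\arcsin(u^Tq(s))+(\pi/2-2h)\,b(s)}{h}\right),\tag{3.1}$$

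$$H_0(x)=s+\mu(s,u),\qquad H(x)=H_0(x)+A\,b(s)\,\phi\bigl(F(x_k^*)-F(x)\bigr).\tag{3.2}$$

Our filled function is

$$P(x,A)=-w\bigl(\exp H(x)\bigr)\quad(x\neq0),\qquad P(0,A)=0.\tag{3.3}$$

A descent on $P$ is thus an ascent on $H$. Outside $\Omega_k$ we have $H=H_0$, which does not depend on $F$.

To see the shape of $H_0$, consider the intervals

$$J_j=\{s\mid |As-j\pi|\le\pi/3\},\qquad j\in\mathbb Z.$$

On $J_j$ we have $b=(-1)^j$, and we put $g(s)=(-1)^{j+1}q(s)$. The numerator in (3.1) then equals $(-1)^j(\angle(u,g(s))-2h)$, where $\angle$ denotes the angle. Hence

$$\mu(s,u)=(-1)^j\qquad\text{if } s\in J_j \text{ and } \|u-g(s)\|\ge3h.\tag{3.4}$$

Outside $\Omega_k$, the spherical shells with even $j$ are therefore moats of $P$, and those with odd $j$ are walls. Each has a narrow gate in the direction $g(s)$, which moves rapidly as the radius grows. The last term of (3.2) closes a gate where it passes through a lower ball.

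In what follows, $C_n$ is a constant that depends only on $n$ and on the fixed choices of $\chi$ and $U$.

LEMMA 3.1. *$H_0$ is of class $C^\infty$ on $\mathbb R^n\setminus\{0\}$, and*

$$\|x\|\,\|\nabla H_0(x)\|\ge\frac1{C_nA^{n-1}},\qquad x\ne0.\tag{3.5}$$

*Proof.* Since $|b|\le1$, we have $\mu=1$ where $\angle(u,q(s))<h$ and $\mu=-1$ where $\angle(u,-q(s))<h$. So $\mu$ is constant near the singularities of the arcsine, and it is smooth.

Let $\Psi$ be the numerator in (3.1), and let $\nabla_u$ be the gradient on the unit sphere. For $u\ne\pm q(s)$ we have $\|\nabla_u\Psi\|=1$. Because $q'\perp q$, we also have $|u^Tq'|\le\|q'\|\sqrt{1-(u^Tq)^2}$. Therefore

$$|\partial_s\Psi|\le\Lambda:=\sup\|q'\|+\tfrac\pi2\sup|b'|,$$

and $|\partial_s\mu|\le\Lambda\|\nabla_u\mu\|$ everywhere. It follows that

$$1\le|1+\partial_s\mu|+\Lambda\|\nabla_u\mu\|\le(1+\Lambda)\,\|x\|\,\|\nabla H_0(x)\|,$$

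where we used $\|x\|^2\|\nabla H_0\|^2=(1+\partial_s\mu)^2+\|\nabla_u\mu\|^2$. Finally, $\|y\|\ge1/2$, $\|y'\|\le6\sqrt n\,A^{n-1}$, and $U'$ and $\chi'$ are bounded. Hence $1+\Lambda\le C_nA^{n-1}$. □

The first two filled function properties hold for every admissible value of the parameter.

THEOREM 3.2. *For every $A\ge16$, $P(\cdot,A)$ is continuous and $x_k^*$ is its unique global maximizer. If $F$ is continuously differentiable, then so is $P(\cdot,A)$, and it has no stationary point outside $\Omega_k\cup\{x_k^*\}$. If $w(t)=\phi(t)=\exp(-1/t)$ for $t>0$, then $P(\cdot,A)$ is of class $C^p$ whenever $F$ is, for $1\le p\le\infty$.*

*Proof.* Clearly $P(x,A)<0$ for $x\ne0$, and the regularity claims away from the origin follow from Lemma 3.1.

Since $0$ is a local minimizer of $F$, near it we have $P=-w(\rho)$ with $\rho=\exp H_0=\|x\|e^{\mu}$. For fixed $A$, each derivative of $\mu$ with respect to $(s,u)$ is bounded. Thus $\|x\|/e\le\rho\le e\|x\|$, and the derivatives of $\rho$ of order $p$ are $O(\|x\|^{1-p})$. Hence $P$ and $\nabla P$ tend to zero at the origin, and $P$ is continuously differentiable there. When $w(t)=\exp(-1/t)$, the derivatives of all orders tend to zero.

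Let $F$ be continuously differentiable and $x\notin\Omega_k\cup\{0\}$. Both $\phi$ and $\phi'$ vanish at $F(x_k^*)-F(x)$. So $\nabla H(x)=\nabla H_0(x)\ne0$, and $\nabla P(x,A)\ne0$. □

The next lemma says that the gate passes close to a prescribed direction, and that a short step inside the gate cannot skip this passage.

LEMMA 3.3. *Let $v$ be a unit vector, and let $j$ satisfy $a_{\lfloor j/2\rfloor}^Tv=\|v\|_\infty$. There is a number $t$ with $[t-h,t+h]\subset J_j$ and the following property. If*

$$s\le t\le s',\qquad s'-s\le h,\qquad \|g(s)-g(s')\|\le7h,\tag{3.6}$$

*then $\|g(s)-v\|\le10\sqrt n/A$.*

*Proof.* On $J_j$ we have $g=Ty/\|y\|$, where $T=(-1)^{j+1}U_j$ is a signed permutation matrix with last column $a_{\lfloor j/2\rfloor}$. By the choice of $j$,

$$\bar y:=\frac{T^Tv}{2\|v\|_\infty}=(\sin\theta_1,\dots,\sin\theta_{n-1},\tfrac12)^T$$

for some $\theta_i\in[-\pi/6,\pi/6]$.

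Put $\lambda_0=j\pi/A$. For $i=1,\dots,n-1$, choose $\lambda_i$ with $6A^i\lambda_i\equiv\theta_i\pmod{2\pi}$ and $|\lambda_i-\lambda_{i-1}|\le\pi/(6A^i)$. Let $t=\lambda_{n-1}$. Summing a geometric series gives

$$6A^i|t-\lambda_i|\le\frac{\pi}{A-1}\le\frac4A,\qquad 0\le i\le n-1.\tag{3.7}$$

The case $i=0$ reads $|At-j\pi|\le2/3$, so $[t-h,t+h]\subset J_j$.

Assume (3.6), and let $p=y(s)/\|y(s)\|$ and $p'=y(s')/\|y(s')\|$. Then $\|p-p'\|\le7h$, $p_n\ge1/(2\sqrt n)$, $y(s)=p/(2p_n)$ and $y(s')=p'/(2p_n')$. Hence, for each $i<n$,

$$|y_i(s)-y_i(s')|=\left|\frac{p_i-p_i'}{2p_n}+y_i(s')\frac{p_n'-p_n}{p_n}\right|\le21\sqrt n\,h.\tag{3.8}$$

We claim that

$$6A^i(s'-s)\le\frac1{4A},\qquad 1\le i\le n-1.\tag{3.9}$$

Suppose that the weaker bound $6A^i(s'-s)\le1/4$ holds, as it does for $i=1$ by (3.6). By (3.7), both $6A^is$ and $6A^is'$ are within $1/4+4/A\le1/2$ of $6A^i\lambda_i$. After subtraction of the same multiple of $2\pi$, they lie in $[-\pi/3,\pi/3]$, where the sine has derivative at least $1/2$. Then (3.8) gives

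$$6A^i(s'-s)\le42\sqrt n\,h\le\frac1{4A}.$$

This is (3.9) for $i$, and it implies the weaker bound for $i+1$. The claim follows by induction.

By (3.7) and (3.9), $|y_i(s)-\sin\theta_i|\le5/A$, so $\|y(s)-\bar y\|\le5\sqrt n/A$. The map $y\mapsto y/\|y\|$ is $2$-Lipschitz on $\{\|y\|\ge1/2\}$, where it is twice the projection onto $B(0,1/2)$. Since $T\bar y/\|\bar y\|=v$, the lemma follows. □

We come to the main theorem. It needs no differentiability of $F$.

THEOREM 3.4. *Suppose that $F$ has an $(\varepsilon,\delta)$-ball with center $z$. Put $D=\|z\|$, and let*

$$A\ge\max\left\{\frac{20n}{\varepsilon},\ \frac2{\phi(\delta)}\right\}.\tag{3.10}$$

*Then there are radii $D/2<r_1<r_2<2D$ such that*

(i) $\displaystyle\max_{\|x\|=r_1}P(x,A)<\min_{\|x\|=r_2}P(x,A)$;

(ii) *every descent path of $P(\cdot,A)$ that starts in $B(0,D/2)$ stays in $\{\|x\|<r_2\}$;*

(iii) *the same holds for every $\eta$-descent sequence that starts in $B(0,D/2)$, where $\eta=1/(400\sqrt n\,A)$.*

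*Proof.* Let $v=z/D$. By periodicity there is an $l$ with $a_l^Tv=\|v\|_\infty$ and $|2l\pi-A\ln D|\le2n\pi$. Every $s\in J_{2l}\cup J_{2l+1}$ then satisfies

$$|s-\ln D|\le\frac{(2n+4/3)\pi}{A}\le\frac{9n}A\le0.45\,\varepsilon.\tag{3.11}$$

Let $t_1$ and $t_2$ be given by Lemma 3.3 for $j=2l$ and $j=2l+1$, and put $r_1=e^{t_1}$ and $r_2=e^{t_2}$. Since $0.45<\ln2$, we have $D/2<r_1<r_2<2D$.

We first examine a single step across one of these two spheres. Let $(j,t)$ be $(2l,t_1)$ or $(2l+1,t_2)$. Let $x=e^su$ and $x'=e^{s'}u'$ satisfy $s\le t\le s'$ and $\|x'-x\|\le\eta\|x\|$. Then $s'-s\le\eta\le h$ and $\|u-u'\|\le2\eta=h$. In particular $s,s'\in J_j$. We claim that

$$(-1)^j\bigl(H(\xi)-\ln\|\xi\|\bigr)\ge1\qquad\text{for }\xi=x\text{ or for }\xi=x'.\tag{3.12}$$

By (3.2), the left side equals $(-1)^j\mu+A\phi(F(x_k^*)-F(\xi))$, and the second term is non-negative. If $\|u-g(s)\|\ge3h$ or $\|u'-g(s')\|\ge3h$, the claim follows from (3.4).

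Otherwise $\|g(s)-g(s')\|\le7h$, and Lemma 3.3 gives

$$\|u-v\|\le3h+\frac{10\sqrt n}A\le\frac{11\sqrt n}{A}\le0.4\,\varepsilon.$$

By (3.11) and convexity, $|e^s-D|\le(e^{0.45\varepsilon}-1)D\le0.6\,\varepsilon D$. Thus

$$\|x-z\|\le|e^s-D|+D\|u-v\|\le\varepsilon D.$$

So $x$ lies in the $(\varepsilon,\delta)$-ball, and the left side of (3.12) at $\xi=x$ is at least $-1+A\phi(\delta)\ge1$. This proves the claim.

Call a point $\xi$ *low* if $\ln\|\xi\|\in J_{2l}$ and $H(\xi)\ge\ln\|\xi\|+1$. Call a point $\zeta$ *high* if $\ln\|\zeta\|\in J_{2l+1}$ and $H(\zeta)\le\ln\|\zeta\|-1$. For such points, (3.11) gives $H(\xi)-H(\zeta)\ge2-0.9>0$. Hence $P$ is strictly smaller at any low point than at any high point.

Taking $x=x'$ in (3.12) shows that all points of norm $r_1$ are low and all points of norm $r_2$ are high. This proves (i). A path from $B(0,D/2)$ to the outer sphere meets the inner sphere first, so (ii) follows.

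For (iii), suppose that the sequence reaches norm $r_2$ or more. Let $i$ be the first index with $\|x_{i+1}\|\ge r_1$, and let $m$ be the first with $\|x_{m+1}\|\ge r_2$. By (3.12), one of $x_i,x_{i+1}$ is low and one of $x_m,x_{m+1}$ is high. Moreover $\ln\|x_{i+1}\|\in J_{2l}$, so $\|x_{i+1}\|<r_2$ and $m\ge i+1$. The high point therefore comes no earlier than the low point. This is impossible, because $P$ is non-increasing along the sequence. □

COROLLARY 3.5. *If $F$ is continuously differentiable and the assumptions of Theorem 3.4 hold, then $P(\cdot,A)$ is a confining filled function.*

*Proof.* By Theorems 3.2 and 3.4(i), the minimum of $P(\cdot,A)$ over $B(0,r_2)$ is attained at an interior point other than $0$. This point is stationary, so it lies in $\Omega_k$. The remaining properties are Theorems 3.2 and 3.4(ii). □

Theorem 3.4(ii) imposes no condition on directions or step lengths. It covers, for instance, a quasi-Newton method whose line search does not go past the first local minimizer on each line.

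Xu et al. (2001) ask for a minimizer along a ray in each lower basin. The next theorem gives a true local minimizer near each strict lower minimizer of $F$.

THEOREM 3.6. *Let $z\in\Omega_k$ be a strict local minimizer of $F$, and let $N$ be a neighborhood of $z$. For all sufficiently large $A$, $P(\cdot,A)$ has a local minimizer in $N$.*

*Proof.* Choose a closed ball $K\subset N\cap\Omega_k$ centered at $z$ with $F>F(z)$ on $\partial K$. Put $G(x)=\phi(F(x_k^*)-F(x))$ and $M=\max_{\partial K}G$, so that $G(z)>M$. On $K$ we have $|H_0|\le c$, with $c$ independent of $A$.

The ray through $z$ contains a point $z_A$ with $b(\ln\|z_A\|)=1$ and $\bigl|\ln\|z_A\|-\ln\|z\|\bigr|\le\pi/A$. Since $z_A\to z$, for large $A$ we have $z_A\in K$ and

$$H(z_A)\ge AG(z_A)-c>AM+c\ge\max_{\partial K}H.$$

Hence $H$ attains its maximum over $K$ in the interior. □

## 4. Descent methods for smooth optimization

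In this section $F$ is continuously differentiable, and we write $P$ for $P(\cdot,A)$.

Fix $\sigma\in(0,1]$ and $\kappa\in(0,1)$. By the *Armijo method* we mean the following iteration, which stops if $\nabla P(x_i)=0$. Choose any $d_i$ with

$$\|d_i\|=\eta\|x_i\|,\qquad -\nabla P(x_i)^Td_i\ge\sigma\|\nabla P(x_i)\|\,\|d_i\|.\tag{4.1}$$

Put $x_{i+1}=x_i+\alpha_id_i$, where $\alpha_i$ is the largest of $1,\frac12,\frac14,\dots$ such that $P(x_{i+1})\le P(x_i)+\kappa\alpha_i\nabla P(x_i)^Td_i$.

THEOREM 4.1. *Let the assumptions of Theorem 3.4 hold, and let $0<\|x_0\|\le D/2$. Then every forward solution of $\dot x=-\nabla P(x)$ from $x_0$, and every run of the Armijo method from $x_0$, is bounded and eventually remains in $\Omega_k$. Its limit points, or its last point if the run stops, are stationary points of $P$ in $\Omega_k$.*

*Proof.* Boundedness follows from Theorem 3.4.

A maximal solution of the differential equation therefore exists for all $t\ge0$. The function $\|\nabla P(x(t))\|^2$ is integrable and uniformly continuous, so it tends to zero.

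For the Armijo method we use Proposition 1.2.1 of Bertsekas (1999). It states that all limit points of an Armijo iteration on a continuously differentiable function are stationary, provided that along each subsequence converging to a non-stationary point the $d_i$ are bounded and $\limsup\nabla P(x_i)^Td_i<0$. This condition follows from (4.1), since a non-stationary point is not the origin.

In both cases a limit point or last point has $P\le P(x_0)<0$. It differs from $0$, and so lies in $\Omega_k$ by Theorem 3.2. Since $\Omega_k$ is open and the run is bounded, the run eventually remains in $\Omega_k$. □

The distance travelled before $\Omega_k$ is reached can also be bounded.

THEOREM 4.2. *Let the assumptions of Theorem 3.4 hold. Let $x(t)$ be an absolutely continuous curve that starts in $B(0,D/2)$, avoids $\Omega_k\cup\{0\}$, and satisfies $-\nabla P(x)^T\dot x\ge\sigma\|\nabla P(x)\|\,\|\dot x\|$ almost everywhere. Then its length is at most $15\,C_nA^{n-1}D/\sigma$.*

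*Proof.* Let $\rho=\exp H_0$. On the curve, $-\nabla P$ is a positive multiple of $\nabla\rho$. By (3.5) and $\rho\ge\|x\|/e$,

$$\frac{d}{dt}\rho(x(t))\ge\frac{\sigma\|\dot x(t)\|}{e\,C_nA^{n-1}}.$$

The curve is a descent path, so $0<\rho\le2eD$ on it by Theorem 3.4. Integrating and using $2e^2<15$ gives the bound. □

The numbers $\varepsilon$, $\delta$ and $D$ need not be known. For $A=16,32,64,\dots$, run the Armijo method once from any point of norm $1/A$, and stop when $x_i\in\Omega_k$ or $\|x_i\|\ge A$. Each run is finite, since the proof of Theorem 4.1 shows that a bounded run enters $\Omega_k$ for every $A\ge16$. If $x_k^*$ is not global, a run succeeds as soon as (3.10) holds and $A\ge\max\{2D,2/D\}$. This is a dynamic adjustment of the parameter of the kind suggested at the end of Xu et al. (2001).

When a Lipschitz constant is known, one unsuccessful run certifies approximate optimality.

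COROLLARY 4.3. *Let $F$ have Lipschitz constant $L>0$ on $B(0,2M)$, and let $\tau>0$. Take $\phi(t)=(\max\{t,0\}/\tau)^2$, $A\ge\max\{16,\,40nLM/\tau\}$ and $0<\|x_0\|\le\tau/(2L)$. After finitely many steps the Armijo method enters $\Omega_k$ or reaches a point of norm at least $2M$. In the second case,*

$$F(x_k^*)\le\min_{B(0,M)}F+\tau.$$

*Proof.* The first assertion holds because a bounded run enters $\Omega_k$.

Suppose that $F(z)<F(x_k^*)-\tau$ with $D=\|z\|\le M$. Then $D>\tau/L$, so $\|x_0\|\le D/2$. The point $z$ is the center of an $(\varepsilon,\tau/2)$-ball with $\varepsilon=\tau/(2LM)<1/2$. Since $\phi(\tau/2)=1/4$, condition (3.10) holds. Hence all iterates have norm less than $2D\le2M$. □

## 5. Filled functions for non-smooth optimization

Theorems 3.4 and 3.6 already cover continuous objectives. It remains to locate the stationary points, and to give a descent method that needs no derivatives of $F$. The locally Lipschitz case includes the composite objectives of Xu et al. (2001, Section 5).

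THEOREM 5.1. *Let $A\ge16$. Every local minimizer of $P(\cdot,A)$ lies in the closure of $\Omega_k$. If $F$ is locally Lipschitz, then so is $P(\cdot,A)$, and it has no stationary point outside $\Omega_k\cup\{x_k^*\}$. In that case, under the assumptions of Theorem 3.4, it is a confining filled function.*

*Proof.* Near a point $x\ne0$ outside the closure of $\Omega_k$ we have $H=H_0$. The first assertion then follows from Lemma 3.1.

Let $F$ be locally Lipschitz. Then $P$ is locally Lipschitz away from the origin, and it is continuously differentiable near the origin by the proof of Theorem 3.2. Only points $x\ne0$ with $F(x)=F(x_k^*)$ need further study.

Let $L$ be a Lipschitz constant of $F$ near such a point. For small $r$, the function $\phi(F(x_k^*)-F(\cdot))$ has Lipschitz constant at most $L\max_{|t|\le Lr}|\phi'(t)|$ on $B(x,r)$, and it vanishes at $x$. Since $\phi'(0)=0$, the Lipschitz constant of $H-H_0$ on $B(x,r)$ tends to zero with $r$. Thus $H$ is strictly differentiable at $x$ with gradient $\nabla H_0(x)\ne0$, and $P$ is strictly differentiable there with nonzero gradient. At a point of strict differentiability the generalized gradient consists of the gradient alone (Clarke, 1983, Proposition 2.2.4). So $x$ is not stationary.

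The last assertion follows as in Corollary 3.5. □

THEOREM 5.2. *Let the assumptions of Theorem 3.4 hold, and let $0<\|x_0\|\le D/2$. Obtain $x_{i+1}$ from $x_i$ by following the steepest ascent curve of $H_0$ for arc length $\eta\|x_i\|$. If $x_0,\dots,x_N\notin\Omega_k$, then*

$$N\le800\sqrt n\,C_nA^n\left(2+\ln\frac{2D}{\|x_0\|}\right).$$

*Proof.* During the $i$th step, $0<\|x\|\le2\|x_i\|$. By (3.5), the step raises $H_0$ by at least $\eta/(2C_nA^{n-1})$. Since $H=H_0$ at $x_0,\dots,x_N$, these points form an $\eta$-descent sequence of $P$. Theorem 3.4 gives $\|x_N\|<2D$, so $H_0(x_N)-H_0(x_0)\le2+\ln(2D/\|x_0\|)$. Comparing the two estimates gives the bound. □

The steps of this method do not involve $F$. It takes one evaluation of $F$ per iterate, to test whether $\Omega_k$ has been reached.

## 6. Limits on local filled functions

We now consider arbitrary rules $F\mapsto P_F$, defined for smooth coercive functions with local minimizer $x_k^*=0$. Any parameters in the rule are held fixed.

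DEFINITION 6.1. *A rule is local if $P_F=P_G$ on every open set, connected or not, that contains $0$ and on which $F=G$. It is regular if, for $F(x)=\|x\|^2$, the function $P_F$ is continuous, is continuously differentiable away from $0$, and satisfies Definition 2.1(i) and (ii).*

Any formula in $x$ and in the values and derivatives of $F$ at $x$ and at $x_k^*$ is local. For each fixed $A$, the rule (3.3) is local and regular. Recall the classes $\mathcal F(z,\varepsilon)$ of Example 2.4, defined for $1\le\|z\|\le2$ and $0<\varepsilon\le1/10$.

THEOREM 6.2. *Let a rule be local and regular, and let $x_0\ne0$ be sufficiently close to $0$.*

(i) *There are $z$ and $\varepsilon$ such that, for every $F\in\mathcal F(z,\varepsilon)$, a steepest descent curve of $P_F$ runs from $0$ to infinity without meeting $\Omega_k$. In particular, $P_F$ is not confining.*

(ii) *For every $\varepsilon$ there is a $z$ such that, for every $F\in\mathcal F(z,\varepsilon)$, a steepest descent curve of $P_F$ from $x_0$ travels a length $(6\varepsilon)^{1-n}$ without meeting $\Omega_k$.*

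(iii) *For all $z$, $\varepsilon$ and $F\in\mathcal F(z,\varepsilon)$, some unbounded $9\varepsilon$-descent sequence of $P_F$ from $x_0$ avoids $\Omega_k$.*

*Proof.* Let $V$ be the function that the rule assigns to $\|x\|^2$. Choose $r\le1/2$ with $V<V(0)$ on $B(0,r)\setminus\{0\}$. Take $x_0$ so close to $0$ that $\|x_0\|<r$ and $V(x_0)>\max_{\|x\|=r}V$. By Peano's theorem, the equation $\dot\gamma=-\nabla V(\gamma)/\|\nabla V(\gamma)\|$ has a maximal solution in $\mathbb R^n\setminus\{0\}$ with $\gamma(0)=x_0$.

On a compact subset of $\mathbb R^n\setminus\{0\}$, $V$ is bounded and decreases along $\gamma$ at a rate bounded away from zero. So $\gamma$ spends only finite time in each such set. Since $\gamma$ has unit speed and is maximal, at each end of its interval of definition it eventually leaves every such set. It therefore tends to $0$ or to infinity at each end. Backward in time it cannot cross the sphere of radius $r$, so it tends to $0$. Forward in time $V\le V(x_0)<V(0)$, so it tends to infinity.

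If $F\in\mathcal F(z,\varepsilon)$, then $\Omega_k$ lies in the interior of $B(z,3\varepsilon)$. By locality, $P_F=V$ near every point outside that interior.

For (i), the image of $\gamma$ together with $0$ is closed and has measure zero. It therefore misses some ball $B(z,3\varepsilon)$ with $1\le\|z\|\le2$.

For (ii), let $\ell=(6\varepsilon)^{1-n}$. The points within distance $3\varepsilon$ of $\gamma([0,\ell])$ are covered by at most $\ell/(3\varepsilon)+1$ balls of radius $6\varepsilon$. In units of the volume of $B(0,1)$, these balls have total volume at most

$$2+(6\varepsilon)^n<3\le2^n-1.$$

They do not cover the shell $1\le\|z\|\le2$, and any uncovered point of the shell serves as $z$.

For (iii), sample $\gamma$ from $x_0$ onward with sufficiently short steps. If $\gamma$ meets $B(z,3\varepsilon)$, replace the part between its first and last points in that ball by a single step. This step joins two boundary points, has length at most $6\varepsilon$, and starts at a point of norm at least $0.7$. Its relative length is less than $9\varepsilon$. □

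Part (i) shows that a local regular rule needs a parameter in order to be confining whenever $x_k^*$ is not global. For (ii) and (iii), compare with (3.3) for $\phi(t)=\max\{t,0\}^2$ and $A=20n/\varepsilon$. This one rule works on all the classes $\mathcal F(z,\varepsilon)$ with the given $\varepsilon$. Its steepest descent curves reach $\Omega_k$ within length $O(\varepsilon^{1-n})$, and it tolerates relative steps $\varepsilon/(8000n^{3/2})$. Both quantities are optimal up to factors depending only on $n$.

For continuously differentiable formulas in $x$ and $F(x)$, a parameter or a restriction on $F$ is needed even for Definition 2.1.

THEOREM 6.3. *Let $\Phi$ be continuously differentiable on $(\mathbb R^n\setminus\{0\})\times\mathbb R$. There is a coercive quartic polynomial $F$, with $F(0)=0$ and a strict local minimizer at $0$, for which $\Phi(x,F(x))$ violates Definition 2.1(ii) or (iii).*

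*Proof.* Fix a unit vector $z$, and let $F_\tau(x)=\|x\|^2(\|x-z\|^2-\tau^2)$ for $0\le\tau<1$. Here $\Omega_k=\{x\mid\|x-z\|<\tau\}$. If (iii) holds for every $\tau>0$, then $\Phi(x,F_\tau(x))$ has stationary points $x_\tau$ that tend to $z$ as $\tau\to0$. Its gradient is jointly continuous in $(x,\tau)$, so $z$ is stationary for $\tau=0$. This violates (ii) for $F_0$. □

## 7. Concluding remarks

For locally Lipschitz objectives in dimension $n\ge2$, the function (3.3) is a filled function once $A$ is large enough. If the current minimizer is not global, it also confines all descent paths that start nearby. The threshold (3.10) involves the relative width and the depth of a single lower ball. It does not involve a gradient bound, the radius of the current basin, or the values at higher minimizers.

The guarantee has the cost of an exhaustive search. Theorem 6.2 shows that a path length of order $\varepsilon^{1-n}$ is unavoidable for local regular rules. Our function is also badly conditioned when $A^{n-1}$ is large. We have not bounded the number of Armijo iterations, and we make no claim about numerical performance. It would be useful to find a confining filled function on which an ordinary gradient method needs only $O(\varepsilon^{-n})$ steps.
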